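\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\allowdisplaybreaks
\newcommand{\E}{\mathrm{E}}

\begin{document}
\baselineskip=15pt
\title{A short proof of the strong consistency of M-estimates in linear models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract} Wang and Hu proved that convex M-estimates in a linear model are strongly consistent when the largest leverage is $O(n^{-1})$ and the score has only a first moment. We deduce their theorem, under weaker conditions, from Kolmogorov's strong law and a quadratic lower bound for the loss. The proof uses no covering argument and no exponential inequality.

\medskip
\noindent{\bf Keywords} M-estimate, convex loss, linear model, strong consistency

\noindent{\bf MR(2010) Subject Classification} 62F12

\bigskip

Suppose that we observe
\begin{equation}
Y_i=x_i'\beta_0+e_i,\qquad i=1,2,\cdots,n,\label{model}
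\end{equation}
with nonrandom design points $x_i\in\mathbb{R}^p$, an unknown parameter $\beta_0\in\mathbb{R}^p$ and random errors $e_i$. Given a convex function $\rho$ on $\mathbb{R}$ which is not monotone, an M-estimate $\hat\beta_n$ is any point at which
\[
\beta\mapsto\sum_{i=1}^n\rho(Y_i-x_i'\beta)
\]
attains its minimum. Least squares, least absolute deviations, regression quantiles and Huber's estimate all arise in this way.

Let $\psi$ be any function lying between the left and right derivatives of $\rho$. Thus $\psi$ is nondecreasing and
\begin{equation}
\rho(u+t)-\rho(u)\geq t\psi(u),\qquad u,t\in\mathbb{R}.\label{tangent}
\end{equation}
The matrix $S_n=\sum_{i=1}^nx_ix_i'$ is taken to be positive definite from some index $n_0$ on. For $n\geq n_0$, the largest leverage is $d_n=\max_{1\leq i\leq n}x_i'S_n^{-1}x_i$.

Zhao (2002) obtained strong consistency for designs with $d_n=O(n^{-\delta})$, $0<\delta\leq1$. At $\delta=1$ his theorem asks for a moment of $\psi(e_1)$ of order greater than one. Wang and Hu (2015) removed this requirement as follows.

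\medskip
\noindent{\bf Theorem A.} Let the errors in (\ref{model}) be independent and identically distributed (i.i.d.), and let $d_n=O(n^{-1})$. If, for some positive constants $\Delta$, $C_0$ and $C_1$,
\begin{gather}
\psi(u+h)-\psi(u)\leq C_0\quad\text{for }u\in\mathbb{R},\ 0<h<\Delta,\label{incr}\\
\E\psi(e_1)=0,\qquad|\E\psi(e_1+u)|\geq C_1|u|\quad\text{for }|u|<\Delta,\label{slope}
\end{gather}
then $\hat\beta_n\to\beta_0$ a.s.

\medskip
The purpose of this note is to give a short proof of Theorem A. The same argument gives the following stronger statement.

\medskip
\noindent{\bf Theorem 1.} Let the errors in (\ref{model}) be i.i.d., and let $d_n=O(n^{-1})$. If, for some $\Delta>0$,
\begin{equation}
\E\psi(e_1)=0,\qquad P\big(\psi(e_1+u)\neq\psi(e_1)\big)>0\quad\text{for }0<|u|<\Delta,\label{weak}
\end{equation}
then $\max_{1\leq i\leq n}|x_i'(\hat\beta_n-\beta_0)|\to0$ a.s., and $\hat\beta_n\to\beta_0$ a.s.

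\medskip
\noindent\emph{Proof.} The complete argument is in the Appendix.

\medskip
\noindent\emph{Remark 1.} Theorem 1 contains Theorem A. Under (\ref{slope}), the variables $\psi(e_1+u)$ and $\psi(e_1)$ have different means for $0<|u|<\Delta$, so (\ref{weak}) holds. Condition (\ref{incr}) is not needed.

\medskip
\noindent\emph{Remark 2.} The difficulty is to bound the criterion from below in all directions at once. Wang and Hu rescale the design, cut the unit sphere into at most $(2n^2+1)^p$ cells, and apply the inequality of Bennett (1962) on each cell. They then quote the strong law for triangular arrays of weights due to Choi and Sung (1987), and undo the rescaling by an eigenvalue estimate. Another usual approach is to prove a limit theorem for the criterion at each point and make it uniform by the convexity lemma (see Hjort and Pollard, 1993, Lemma 1).

Here the loss is bounded below by a polynomial of degree two (Lemma 2). The weights in the resulting random sums lie in one finite-dimensional space, where the Cauchy--Schwarz inequality handles all directions together (Lemma 1). The only limit theorem quoted is Kolmogorov's strong law.

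We have not seen this use of a quadratic lower bound elsewhere. The other ingredients are known. The reduction to the boundary of a ball is used by Wang and Hu and in Lemma 2 of Hjort and Pollard (1993), who point out that any norm will do. Our Lemma 1 is a relative of the Choi--Sung theorem. Its proof combines truncation at a fixed level, familiar from least squares theory (van de Geer, 2000), with the passage through perfect squares due to Rajchman (1932).

\medskip
\noindent\emph{Remark 3.} Independence enters only in Lemma 1, through a variance computation and the strong law. By Etemadi (1981), averages of pairwise independent, identically distributed, integrable random variables converge a.s.\ to their mean. Theorem 1 therefore holds, with the same proof, for identically distributed errors that are only pairwise independent.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
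\section*{Appendix}

We begin with two lemmas, one probabilistic and one deterministic.

\medskip
\noindent{\bf Lemma 1.} Let $V$ be a finite-dimensional linear space of real sequences, and let $\{\xi_i,i\geq1\}$ be i.i.d.\ with $\E|\xi_1|<\infty$. Then
\[
W_n:=\sup\Big\{\Big|\sum_{i=1}^nv_i(\xi_i-\E\xi_1)\Big|:\ v\in V,\ \max_{1\leq i\leq n}|v_i|\leq1\Big\}=o(n)\quad\text{a.s.}
\]

\noindent\emph{Proof.} We may suppose that $\E\xi_1=0$. Fix a positive integer $M$ and put
\[
\eta_i=\xi_iI(|\xi_i|\leq M)-\E\{\xi_1I(|\xi_1|\leq M)\},
\]
where $I$ denotes an indicator. Let $Z_m$ be the length of the orthogonal projection of $(\eta_1,\cdots,\eta_m)$ onto $\{(v_1,\cdots,v_m):v\in V\}\subset\mathbb{R}^m$. In an orthonormal basis of this subspace, each coordinate of the projection has second moment $\E\eta_1^2\leq M^2$, so $\E Z_m^2\leq M^2\dim V$. Hence $\sum_kZ_{k^2}^2/k^2$ has finite expectation, and $Z_{k^2}=o(k)$ a.s.

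Given $n$, let $k=\lfloor\sqrt n\rfloor$. In $\sum_{i=1}^nv_i\eta_i$, the sum of the first $k^2$ terms has absolute value at most $kZ_{k^2}$, by the Cauchy--Schwarz inequality. There are at most $2k$ further terms, each bounded by $2M$. Therefore
\[
W_n\leq kZ_{k^2}+4Mk+\sum_{i=1}^n|\xi_i-\eta_i|.
\]
By Kolmogorov's strong law,
\[
\limsup_{n\to\infty}W_n/n\leq\E|\xi_1-\eta_1|\leq2\E\{|\xi_1|I(|\xi_1|>M)\}\quad\text{a.s.}
\]
Now let $M\to\infty$.\hfill$\Box$

\medskip
\noindent{\bf Lemma 2.} Let $0<h<\varepsilon\leq1/2$ and $s\in\{-1,1\}$. Put
\[
Q(t)=(t-h)(t+\varepsilon),\qquad A_s(u)=\min\{1,|\psi(u+sh)-\psi(u)|\}.
\]
Then, for all $u\in\mathbb{R}$ and $|t|\leq\varepsilon$,
\[
\rho(u+t)-\rho(u)\geq t\psi(u)+Q(st)A_s(u).
\]

\noindent\emph{Proof.} Note that $0\leq st+\varepsilon\leq1$. If $st\leq h$, then $Q(st)\leq0$ and (\ref{tangent}) suffices. If $st>h$, then $0\leq Q(st)\leq st-h$. Applying (\ref{tangent}) from $u$ to $u+sh$, and again from $u+sh$ to $u+t$, we get
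\begin{align*}
\rho(u+t)-\rho(u)&\geq sh\,\psi(u)+(t-sh)\psi(u+sh)\\
&=t\psi(u)+(st-h)|\psi(u+sh)-\psi(u)|,
\end{align*}
where the equality holds because $\psi$ is nondecreasing. The claim follows.\hfill$\Box$

\medskip
\noindent\emph{Proof of Theorem 1.} For $b\in\mathbb{R}^p$ and $n\geq n_0$, put
\[
\|b\|_n=\max_{1\leq i\leq n}|x_i'b|,\qquad D_n(b)=\sum_{i=1}^n\{\rho(e_i+x_i'b)-\rho(e_i)\}.
\]
Then $\|\cdot\|_n$ is a norm, and $\hat b_n=\beta_0-\hat\beta_n$ minimizes the convex function $D_n$. Choose $K\geq1$ with $d_n\leq K/n$ for all $n\geq n_0$. Fix $0<\varepsilon<\min(\Delta,1/2)$, set $h=\varepsilon/(2K)$, and take $Q$ and $A_s$ from Lemma 2. By (\ref{weak}),
\[
a:=\min\{\E A_1(e_1),\E A_{-1}(e_1)\}>0.
\]

Consider any $b$ with $\|b\|_n=\varepsilon$, and write $t_i=x_i'b$. The Cauchy--Schwarz inequality $t_i^2\leq(x_i'S_n^{-1}x_i)(b'S_nb)$ gives
\[
\sum_{i=1}^nt_i^2=b'S_nb\geq\varepsilon^2/d_n\geq2n\varepsilon h.
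\]
Choose the sign $s$ so that $s\sum_{i=1}^nt_i\geq0$. Then
\begin{equation}
\sum_{i=1}^nQ(st_i)=\sum_{i=1}^nt_i^2+(\varepsilon-h)s\sum_{i=1}^nt_i-n\varepsilon h\geq n\varepsilon h.\label{drift}
\end{equation}

Let $V$ be the space of all sequences $\{f(x_i),i\geq1\}$, where $f$ is a polynomial on $\mathbb{R}^p$ of degree at most two. Apply Lemma 1 to $\xi_i=\psi(e_i)$, $\xi_i=A_1(e_i)$ and $\xi_i=A_{-1}(e_i)$, and let $R_n$ be the sum of the three suprema. Then $R_n=o(n)$ a.s., and $R_n$ depends on neither $b$ nor $s$. Both $\{t_i\}$ and $\{Q(st_i)\}$ belong to $V$, and their first $n$ terms are at most $1$ in absolute value. Since $\E\psi(e_1)=0$, Lemma 2 and (\ref{drift}) yield
\begin{align*}
D_n(b)&\geq\sum_{i=1}^nt_i\psi(e_i)+\sum_{i=1}^nQ(st_i)A_s(e_i)\\
&\geq\E A_s(e_1)\sum_{i=1}^nQ(st_i)-R_n\ \geq\ na\varepsilon h-R_n.
\end{align*}

Thus, almost surely, for all large $n$ the function $D_n$ is positive on the whole set $\{b:\|b\|_n=\varepsilon\}$. On the other hand $D_n(\hat b_n)\leq D_n(0)=0$, so by convexity $D_n\leq0$ on the segment from $0$ to $\hat b_n$. The segment cannot meet that set, and hence $\|\hat b_n\|_n<\varepsilon$. Letting $\varepsilon\downarrow0$ along a sequence, we obtain
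\[
\|\hat\beta_n-\beta_0\|_{n_0}\leq\|\hat\beta_n-\beta_0\|_n\to0\quad\text{a.s.}
\]
As $\|\cdot\|_{n_0}$ is a fixed norm on $\mathbb{R}^p$, both assertions follow.\hfill$\Box$

\end{document}
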